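\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\begin{center}
{\Large\bf A Square-Root Law for the Lag in High-Dimensional Filtering\\[0.2cm]
with Arbitrary Dynamics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the bias of lagged filters, which restart the filtering recursion from a surrogate
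prior a limited number of steps before the present. Existing bounds that are useful in high
dimension assume product structure, weak interactions or log-concavity. We give a bound for
arbitrary dynamics observed at discrete times in $d$-dimensional Gaussian noise. If the
surrogate is within relative entropy $K$ of the true predictor, then the mean square bias per
observed coordinate, averaged over the $L$ steps after a restart, is $\mathcal{O}(K/(L\sqrt d))$
up to a logarithmic factor. In the usual case $K=\mathcal{O}(d)$, a lag of order $\sqrt d$ is
therefore always sufficient. We construct fully observed models in which it is necessary, and in
which the rate $\sqrt d/L$ is attained. We also show that a dimension-free lag suffices at most
noise levels, that the worst-case lag for forecasting is of order $d$, and that accuracy in total
variation can require a lag exponential in $d$. The main tool is a reverse logarithmic Sobolev
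inequality between two arbitrary Gaussian location mixtures, with the optimal factor $\sqrt d$.
\\[0.3cm]
\textbf{Keywords}: Filtering, Lag Approximations, Filter Stability, High Dimensions, Mismatched
Estimation.
\end{abstract}

\section{Introduction}

Let $\{X_n\}_{n\ge0}$ be a Markov chain on a Polish space $\mathsf X$, with $X_0=x_0$ and
transition kernels $f_n$. It is observed through
\begin{equation}\label{eq:obs}
Y_n=h_n(X_n)+\tau V_n\in\R^d,\qquad n\ge1,
\end{equation}
where $\tau>0$, the maps $h_n$ are measurable, and the $V_n$ are i.i.d.\ $\N(0,I_d)$ and
independent of the signal. Our main example is the fully observed model
\begin{equation}\label{eq:model}
X_n=q_n(X_{n-1})+\sigma W_n,\qquad Y_n=X_n+\tau V_n,
\end{equation}
with $\sigma>0$, measurable $q_n:\R^d\to\R^d$ and i.i.d.\ $\N(0,I_d)$ noise $W_n$. The filtering
problem is to compute $\pi_n$, the law of $X_n$ given $Y_{1:n}$, at a cost per step that does not
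grow with $n$.

When $d$ is large, standard particle filters can need exponentially many samples \cite{snyder}.
Building on fixed-lag smoothing \cite{olsson}, Ruzayqat, Er-Raiy, Beskos, Crisan, Jasra and Kantas
\cite{lpf} proposed to split the problem in two. The predictor at a past time is replaced by a
tractable surrogate $\mu$, for instance the Gaussian forecast of an ensemble Kalman filter. The
remaining window of $L$ states is then treated by a sequential Monte Carlo sampler. The
replacement causes a bias, and the method is useful only if a short window removes it. In
\cite[Proposition 3.2]{lpf} this is shown for uniformly mixing models in which all but a fixed
number of coordinates evolve independently. The Lorenz 96 and shallow-water models on which the
method is tested there are outside this class. This article asks how long the lag must be when
nothing is assumed about the interactions or about forgetting.

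Dimension-free stability of the filter is known for weak local interactions \cite{rvh1} and for
linear signals with log-concave likelihoods \cite{whiteley}. Without conditions on the signal, van
Handel \cite{vh} proved a qualitative stability theorem for informative observations in fixed
dimension. Quantitative results of this generality come from the chain rule for relative entropy.
A surrogate with error $K$ can cost at most $K$ in total predictive log-loss, so the loss per step
is at most $K/L$. This is the argument of Sharan et al.\ \cite{sharan}; see also \cite{short} for
continuous state spaces. Since $K$ is typically of order $d$, the predictive laws of the
observations become close when $L\gg d$.

In continuous time the log-loss equals the integrated square bias, and a dimension-free lag
follows \cite{coc}. In discrete time the corresponding identity, due to Verd\'u \cite{verdu},
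controls only an integral of the bias over \emph{larger} noise levels for the current observation.
It gives no bound at the actual noise level. Rebeschini and van Handel \cite[Section 4]{rvh2} met
the same obstacle in infinite dimension, where their entropy argument handles the continuous-time
filter but only a modification of the discrete-time one. Inequalities that do convert a divergence
into a bias at a fixed noise level have been developed for empirical Bayes and score estimation
\cite{jz,sg,wwy}. They use the Hellinger distance, lose at least a factor $d$, and are
uninformative when the two predictive laws are nearly singular. To our knowledge, no general
guarantee was available for lags shorter than $d$.

We show that the correct order is $\sqrt d$. At such lags the true and the approximate predictive
laws can be nearly singular, yet the two filters have nearly the same marginals. The contributions
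are as follows.
\begin{itemize}
\item For any two priors on $\R^d$ and Gaussian noise, the square distance between the posterior
means is at most $\sqrt d$ times the relative entropy of the observation laws, up to a logarithmic
factor (Theorem \ref{thm:static}).
\item For every model \eqref{eq:obs}, the averaged square bias per coordinate of the lagged filter
is at most of order $K/(L\sqrt d)$, up to the same factor (Theorem \ref{thm:lag}). Averaged also
over the noise level, it has a dimension-free bound (Theorem \ref{thm:generic}).
\item For $K$ of order $d$, the rate $\sqrt d/L$ cannot be improved by any estimator based on the
last $L$ observations. The corresponding rate for the forecast is $d/L$, and in total variation no
subexponential lag is sufficient in general (Theorem \ref{thm:lower}).
\end{itemize}
Section \ref{sec:approach} defines the lagged filter. Section \ref{sec:theory} contains the upper
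bounds, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:disc} a discussion. The
proofs are in the appendices.

\paragraph*{Notation}
We write $\mu(\varphi)=\int\varphi\,d\mu$, $|\cdot|$ for the Euclidean norm and $\id$ for the
identity map. $\KL$ is relative entropy, logarithms are natural, and $\|\cdot\|_{\TV}\le1$ is the
total variation distance. The constants $c,C>0$ are universal and may change from line to line.
Expectations are taken under the true model, so they include an average over the data.

\section{The Lagged Filter}\label{sec:approach}

\subsection{The Approximate Target Distributions}

Fix a cut time $m\ge0$. Let $\pi_{m+1|m}$ be the law of $X_{m+1}$ given $Y_{1:m}$, and let $\mu_m$
be any probability measure on $\mathsf X$ that depends measurably on $Y_{1:m}$. Write $g_n(x,y)$
for the density of $Y_n$ given $X_n=x$. For $n>m$, the \emph{lagged filter} $\widehat\pi_{m,n}$ is
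the marginal in $x_n$ of the probability measure proportional to
\[
\mu_m(dx_{m+1})\,g_{m+1}(x_{m+1},Y_{m+1})\prod_{j=m+2}^n f_j(x_{j-1},dx_j)\,g_j(x_j,Y_j).
\]
With $m=n-L$ this is the target of \cite{lpf}. If $\mu_m=\pi_{m+1|m}$, it equals $\pi_n$. We write
$\widehat\pi_{m,n|n-1}$ for the corresponding predictor of $X_n$.

\subsection{Objective}

We study the square bias per observed coordinate,
\[
b(m,n):=\frac1d\,\E\big|\widehat\pi_{m,n}(h_n)-\pi_n(h_n)\big|^2,
\qquad
\bar b_L(m):=\frac1L\sum_{l=1}^L b(m,m+l).
\]
Since $\pi_n(h_n)$ is a conditional expectation, $b(m,n)$ is also the amount by which the mean
square error of the lagged filter exceeds that of the exact filter.

A bound on $\bar b_L(m)$ that is uniform in $m$ has two uses. First, one can place the cuts at the
multiples of $L$. The window then never exceeds $L$ states, and the bound applies to the average
bias between any two successive cuts. Second, one can keep the lag fixed as in \cite{lpf}.
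Regrouping the terms by their cut time gives, for $T\ge L$,
\begin{equation}\label{eq:fixed}
\frac1L\sum_{l=1}^L\ \frac1T\sum_{n=L}^{L+T-1}b(n-l,n)\le2\sup_m\bar b_L(m).
\end{equation}
Thus the bound controls the time-averaged bias of most fixed lags $l\le L$. If $\mu_m$ is the
unconditional law of $X_{m+1}$, then $\widehat\pi_{m,n}$ is the law of $X_n$ given $Y_{m+1:n}$. In
that case $b(n-l,n)$ is nonincreasing in $l$, and \eqref{eq:fixed} controls the lag $L$ itself.

\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] $\E|h_n(X_n)|^2<\infty$ for every $n$.
\item[\textbf{(A2)}] There is $K\in(0,\infty)$ such that $\E\,\KL(\pi_{m+1|m}\|\mu_m)\le K$ for
every $m$.
\end{itemize}

\begin{rem}\label{rem:K}
In model \eqref{eq:model}, convexity of relative entropy gives
\[
\E\,\KL(\pi_{m+1|m}\|\mu_m)\le\E\,\KL\big(\N(q_{m+1}(X_m),\sigma^2I_d)\,\|\,\mu_m\big).
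\]
For $\mu_m=\N(0,\sigma^2I_d)$ the right side is $\E|q_{m+1}(X_m)|^2/(2\sigma^2)$. The same bound
holds for the unconditional law of $X_{m+1}$, which minimizes the left side among deterministic
measures. Likewise $K=\mathcal O(d)$ for a Gaussian surrogate whose mean has bounded mean square
error per coordinate and whose covariance has eigenvalues in a fixed compact subset of
$(0,\infty)$. So (A2) requires no regularity, locality or mixing of $q_n$.
\end{rem}

\subsection{Error Analysis for a Single Update}

Let $\nu,\hat\nu$ be probability measures on $\R^d$, where $\nu$ has a finite second moment. Let
$U\sim\nu$ and $V\sim\N(0,I_d)$ be independent, and put $Y=U+V$. Denote by $p,\hat p$ the densities
of $\nu*\N(0,I_d)$ and $\hat\nu*\N(0,I_d)$. The posterior means under the two priors are
$a(y)=y+\nabla\log p(y)$ and $\hat a(y)=y+\nabla\log\hat p(y)$. Hence
\[
\mathcal R:=\E|a(Y)-\hat a(Y)|^2
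\]
is the Fisher information of $p$ relative to $\hat p$. Define the decreasing function
\[
\Lambda_d(\kappa):=\log^{1/2}\big(e+\sqrt d/\kappa\big)+\log^3\big(e+1/\kappa\big),\qquad\kappa>0.
\]

\begin{theorem}\label{thm:static}
If $\kappa>0$ and $\KL(p\|\hat p)\le\kappa$, then
$\mathcal R\le C\sqrt d\,\kappa\,\Lambda_d(\kappa)$.
\end{theorem}

The proof is in Appendix \ref{app:static}. The natural scale of $\mathcal R$ is $d$, so an error of
$o(\sqrt d)$ in relative entropy has a negligible effect per coordinate. The codes of Appendix
\ref{app:lower} show that an error of order $\sqrt d$ can give $\mathcal R\ge cd$.

The reason is as follows. Stein's formula \cite{stein} expresses the main part of $\mathcal R$ as
minus the covariance of $\log(p/\hat p)(Y)$ with $|V|^2$. The first variable is essentially
nonnegative, with mean at most $\kappa$. The second fluctuates on the scale $\sqrt d$. Comparing a
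free energy cost with square-root fluctuations of the disorder is the idea of the Imry--Ma argument
\cite{aw}. For small $\kappa$ we also interpolate with higher derivatives, as in \cite{jz}, but we
differentiate in the noise variance instead of in the $d$ coordinates.

There is also a dimension-free bound, if one compares with the optimal estimator at a slightly
larger noise level. Put $\mmse(s)=\E|U-\E[U\,|\,U+sV]|^2$.

\begin{prop}\label{prop:inflate}
For every $t\in(0,1]$,
\[
\E|\hat a(Y)-U|^2\le\mmse(1+t)+\frac5t\,\KL(p\|\hat p)+2td.
\]
\end{prop}

This is also proved in Appendix \ref{app:static}.

\subsection{Error Analysis for the Lagged Filter}

Our main result is the following. It and the next two results are proved in Appendix
\ref{app:lag}.

\begin{theorem}\label{thm:lag}
Assume (A1)--(A2). For all $d,L\ge1$ and $m\ge0$,
\[
\bar b_L(m)\le C\tau^2\,\frac{K}{L\sqrt d}\,\Lambda_d(K/L).
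\]
In particular, $\bar b_L(m)\le C\tau^2x\log^3(e+1/x)$, where $x=K/(L\sqrt d)$.
\end{theorem}

The required lag is thus of order $K/\sqrt d$. A crude surrogate, with $K=\mathcal O(d)$, needs a
lag of order $\sqrt d$. A surrogate with $K=o(\sqrt d)$ needs only $L=1$.

\begin{rem}
The proof also covers model error. Suppose that in \eqref{eq:model} the lagged filter uses drifts
$\hat q_n$ in place of $q_n$. Then Theorem \ref{thm:lag} holds with $K$ increased by
$(2\sigma^2)^{-1}\sum_{n=m+2}^{m+L}\E|(q_n-\hat q_n)(X_{n-1})|^2$.
\end{rem}

The dimension enters only at exceptional noise levels. To state this, fix the signal, $m$ and $L$,
and let $\tau$ vary. The surrogate may depend measurably on $\tau$. Write $\bar b(\tau)$ for
$\bar b_L(m)$, and let
\[
\mathsf e(\tau):=\frac1{Ld}\sum_{n=m+1}^{m+L}\E|h_n(X_n)-\pi_n(h_n)|^2
\]
be the error of the exact filter.

\begin{theorem}\label{thm:generic}
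Assume (A1)--(A2). For every $t\in(0,1]$,
\begin{equation}\label{eq:generic}
\bar b(\tau)\le\mathsf e((1+t)\tau)-\mathsf e(\tau)+\tau^2\Big(\frac{5K}{Ldt}+2t\Big).
\end{equation}
If (A2) holds with the same $K\le Ld$ for all $\tau\in[\tau_0,2\tau_0]$, then
\[
\frac1{\tau_0}\int_{\tau_0}^{2\tau_0}\bar b(\tau)\,d\tau\le C\tau_0^2\sqrt{\frac K{Ld}}.
\]
\end{theorem}

When $K=\mathcal O(d)$, a lag independent of $d$ is therefore enough unless the optimal error has a
near-jump just above the actual noise level. A related ``almost every noise level'' phenomenon for
static estimation on graphs is in \cite{em}.

Next we pass from means to marginal laws, and to the forecast. For $S\subset\{1,\dots,d\}$, a
superscript $S$ denotes restriction to the coordinates in $S$.

\begin{prop}\label{prop:marg}
Consider model \eqref{eq:model} with $q_n$ taking values in $[-B,B]^d$, and assume (A2).
\begin{itemize}
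\item[i)] For $k\ge1$ and $\eta>0$ there is $C'$, depending only on $(k,\eta,B,\sigma,\tau)$, with
the following property. For every partition $\mathcal S$ of the coordinates into sets of size at
most $k$, and all $n\ge m+2$,
\[
\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\E\|\widehat\pi^S_{m,n}-\pi_n^S\|_{\TV}\le\eta+C'\,b(m,n).
\]
\item[ii)] The forecast means satisfy
\[
\frac1{Ld}\sum_{n=m+2}^{m+L+1}\E\big|\widehat\pi_{m,n|n-1}(\id)-\pi_{n|n-1}(\id)\big|^2
\le2(B^2+\sigma^2+\tau^2)\,\frac KL.
\]
\end{itemize}
\end{prop}

\subsection{Total Error}

Let $K=\mathcal O(d)$, fix $\tau$, and let $\epsilon\in(0,1/2)$. Suppose that some Monte Carlo
method estimates $\widehat\pi_{m,n}(h_n)$ with mean square error $\epsilon^2$ per coordinate on
windows of length up to
\[
L=\mathcal O\big(\sqrt d\,\epsilon^{-2}\log^3(1/\epsilon)\big).
\]
Restart it every $L$ steps. By Theorem \ref{thm:lag} and the triangle inequality, the result is an
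online filter whose mean square distance per coordinate from the exact filter mean is
$\mathcal O(\epsilon^2)$, on average between any two successive cuts. Neither $L$ nor the error
depends on the time horizon. In particular, the online cost is polynomial in $d$ whenever the cost
of the window problem is polynomial in $d$ and $L$.

\section{Worst-Case Models}\label{sec:lower}

Let $\mathcal M_d$ be the class of models \eqref{eq:model} with $\sigma=\tau=1$ and all $q_n$ taking
values in $[-1,1]^d$. For a sequence $z_n$, write
$\langle z_n\rangle=\liminf_{T\to\infty}T^{-1}\sum_{n=L+1}^{L+T}z_n$.

\begin{theorem}\label{thm:lower}
There are $c>0$ and $d_0$ such that, for $d\ge d_0$ and $1\le L\le e^{cd}$, each of the following
holds for some model in $\mathcal M_d$.
\begin{itemize}
\item[i)] All estimators $\hat x_n$ that are functions of $Y_{n-L+1:n}$ satisfy
\[
\big\langle d^{-1}\E|\hat x_n-\pi_n(\id)|^2\big\rangle\ge c\min\{1,\sqrt d/L\}.
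\]
\item[ii)] All estimators $\hat x_n$ that are functions of $Y_{n-L:n-1}$ satisfy
\[
\big\langle d^{-1}\E|\hat x_n-\pi_{n|n-1}(\id)|^2\big\rangle\ge c\min\{1,d/L\}.
\]
\item[iii)] All probability measures $\rho_n$ that are functions of $Y_{n-L+1:n}$ satisfy
$\langle\E\|\rho_n-\pi_n\|_{\TV}\rangle\ge1/5$.
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{app:lower}. The signal announces a random key of order $d$ bits once.
It then stores the key with a wiretap code \cite{wyner}, which the dynamics can read but the
noisier observer cannot. Later it displays codewords at a rate close to the capacity of the
observation channel. The error of a good code jumps at capacity \cite{mgs}, and the transition has
a width of order $\sqrt d$ bits \cite{ppv}. So $\sqrt d$ bits of the key decide whether a display
can be decoded, and the key lasts for order $\sqrt d$ displays. For the forecast, a single bit per
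display is enough.

We can now determine the worst-case memory of a filter. Put
\[
\mathfrak B(d,L):=\sup_{\mathcal M_d}\Big\langle\frac1d\,
\E\big|\E[X_n\,|\,Y_{1:n}]-\E[X_n\,|\,Y_{n-L+1:n}]\big|^2\Big\rangle.
\]

\begin{cor}
For $d\ge d_0$ and $\sqrt d\le L\le e^{cd}$,
\[
c\,\frac{\sqrt d}L\le\mathfrak B(d,L)\le
C\,\frac{\sqrt d}L\Big(\log^{1/2}\big(e+L/\sqrt d\big)+\log^3(e+L/d)\Big).
\]
For $L\le\sqrt d$ we have $c\le\mathfrak B(d,L)\le1$.
\end{cor}

\begin{proof}
The lower bounds are Theorem \ref{thm:lower} i). Take $\mu_m$ to be the unconditional law of
$X_{m+1}$. By Remark \ref{rem:K}, (A2) holds with $K=d$. Theorem \ref{thm:lag} and \eqref{eq:fixed}
give the first upper bound. The second holds because the estimator $Y_n$ has mean square error one
per coordinate.
\end{proof}

\section{Discussion}\label{sec:disc}

The lag approximation of \cite{lpf} does not need a model that forgets. For model \eqref{eq:model}
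with bounded drift, the lag needed in the worst case depends on the question asked. It is bounded
at most noise levels, of order $\sqrt d$ for the filter mean at a given noise level, of order $d$
for the forecast mean, and at least exponential for the whole filter in total variation.

Our results concern the bias. They do not provide a polynomial-time sampler for an arbitrary
window, and the efficiency of the sampler in \cite{lpf} for interacting models is a separate
question. The bounds are averages over data generated by the model, over observed coordinates and
over time. The average over time cannot be removed: in the example of Theorem \ref{thm:lower} i),
the bias is of order one at some times even for exponentially long lags.

A logarithmic gap remains between the two bounds on $\mathfrak B(d,L)$. The worst-case models also
have discontinuous, time-dependent drifts. We do not know whether a dimension-free Lipschitz bound
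on the drift lowers the exponent $1/2$.

\appendix

\section{Technical Results}\label{app:static}

We use the setting of Theorem \ref{thm:static}. Put
\[
Z=|V|^2-d,\qquad\ell=\log(p/\hat p),\qquad\hat z=\Delta\hat p/\hat p.
\]
The Gaussian Poincar\'e inequality, the variational formula for relative entropy and Hoeffding's
lemma can be found in \cite{blm}.

\begin{lem}\label{lem:stein}
We have $\int\hat p\hat z=0$, and
\begin{align}
\int\hat p\,e^{s\hat z}&\le\E e^{sZ}\le e^{2s^2d}\qquad(|s|\le1/4),\label{eq:mgf}\\
\E|\hat a(Y)-U|^2&=\E\hat z(Y)+\E[V\cdot\hat a(Y)],\label{eq:sure}\\
\mathcal R&=\E\hat z(Y)-\E[\ell(Y)Z].\label{eq:identity}
\end{align}
All these expectations are finite.
\end{lem}

\begin{proof}
Let $\E_y$ denote integration of $u$ against the posterior under $\hat\nu$ given the observation
$y$. Differentiating under the integral shows that $\nabla\hat a(y)$ is the posterior covariance,
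and that
\begin{equation}\label{eq:zhat}
\hat z(y)=\E_y|y-u|^2-d=|y-\hat a(y)|^2+\operatorname{div}\hat a(y)-d.
\end{equation}
Thus, in the model with prior $\hat\nu$, the variable $\hat z$ is the conditional expectation of $Z$
given the observation. This gives $\int\hat p\hat z=0$ and, by Jensen's inequality, the first bound
in \eqref{eq:mgf}. The second follows from $\E e^{sZ}=e^{-sd}(1-2s)^{-d/2}$.

Restricting $\hat\nu$ to a ball of positive mass shows that $0\le-\log\hat p(y)\le|y|^2+C_{\hat\nu}$.
By Jensen's inequality, $\exp(\frac14\E_y|y-u|^2)\le1/\hat p(y)$. Hence $\log\hat p$, $|\hat a|^2$
and $\nabla\hat a$ grow at most quadratically, and the same holds for $\nu$. This justifies the
expectations and the Gaussian integrations by parts below.

Since $\E[V\cdot Y]=d$,
\[
\E|\hat a(Y)-U|^2=\E|\hat a(Y)-Y|^2+2\,\E[V\cdot\hat a(Y)]-d.
\]
Integration by parts in $V$ gives $\E[V\cdot\hat a(Y)]=\E\operatorname{div}\hat a(Y)$. With
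\eqref{eq:zhat}, this proves \eqref{eq:sure}. Taking $\hat\nu=\nu$ gives
$\E|a(Y)-U|^2=\E[V\cdot a(Y)]$. Subtracting, and using $\nabla\ell=a-\hat a$, we obtain
$\mathcal R=\E\hat z(Y)-\E[V\cdot\nabla\ell(Y)]$. One more integration by parts gives
$\E[V\cdot\nabla\ell(Y)]=\E[\ell(Y)Z]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:static}]
Define
\[
\phi=\max\{-1,\min\{\ell,1\}\},\qquad w=p-(1+\phi)\hat p,\qquad\theta=p\ell-p+\hat p.
\]
Then $\theta\ge0$ and $\int\theta=\KL(p\|\hat p)\le\kappa$. We have $\theta\ge c\,\hat p\ell^2$ where
$|\ell|\le1$, $\theta\ge c\,p\ell$ where $\ell>1$, and $\theta\ge c\,\hat p$ where $\ell<-1$.
Checking these three regions, and using $e^x\ge2x$ for the first inequality below, gives
\begin{equation}\label{eq:pointwise}
p|\ell-\phi|\le\theta,\qquad\phi^2(p+\hat p)\le C\theta,\qquad
(1+\ell_+)|w|\le C\theta,\qquad|w|\le\hat p\,e^{\ell_+}.
\end{equation}
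Since $\E[\phi(Y)Z]=\int\phi\,\Delta p$ and $\int\hat p\hat z=0$, identity \eqref{eq:identity}
becomes $\mathcal R=T_1+T_2+T_3$, where
\[
T_1=\int w\hat z,\qquad T_2=-\E[(\ell-\phi)(Y)Z],\qquad T_3=\int\phi\,\Delta(\hat p-p).
\]

\emph{Step 1: the term $T_1$.} Use $xy\le x\log x+e^y$ with $x=|w|/(\kappa\hat p)$ and
$y=s|\hat z|$, where $s=1/(4\sqrt d)$. By the last bound in \eqref{eq:pointwise},
\[
s|w||\hat z|\le|w|\big(\ell_++\log(e+1/\kappa)\big)+\kappa\,\hat p\,e^{s|\hat z|}.
\]
Integrating, and using \eqref{eq:pointwise} and \eqref{eq:mgf}, gives
$|T_1|\le C\sqrt d\,\kappa\log(e+1/\kappa)$.

\emph{Step 2: the term $T_2$.} Put $\psi=\ell-\phi$. Then $\E|\psi(Y)|\le\kappa$ and
$|\nabla\psi|\le|\nabla\ell|$ almost everywhere. Let $u=\log(e+\sqrt d/\kappa)$. By \eqref{eq:mgf}
there is a level $A=C(\sqrt{du}+u)$ with $\PP(|Z|>A)\le2e^{-2u}$. Write $Z=Z_1+Z_2$, where $Z_1$ and
$Z_2$ are the centred versions of $Z1_{|Z|\le A}$ and $Z1_{|Z|>A}$. Then
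$|\E[\psi(Y)Z_1]|\le2A\kappa$. Since $\E Z^4\le Cd^2$, the Cauchy--Schwarz inequality gives
\[
\E Z_2^2\le Cde^{-u}\le C\sqrt d\,\kappa.
\]
The variable $Z_2$ is centred and independent of $U$. The Gaussian Poincar\'e inequality, applied
given $U$, gives $\E\operatorname{Var}(\psi(Y)\,|\,U)\le\E|\nabla\ell(Y)|^2=\mathcal R$. Therefore
\[
|\E[\psi(Y)Z_2]|\le\big(\mathcal R\;\E Z_2^2\big)^{1/2}\le\tfrac12\mathcal R+C\sqrt d\,\kappa.
\]
Finally $u\le2\sqrt d\log(e+1/\kappa)$, so that $A\le C\sqrt d\,\Lambda_d(\kappa)$. Hence
$|T_2|\le\frac12\mathcal R+C\sqrt d\,\kappa\Lambda_d(\kappa)$.

\emph{Step 3: the term $T_3$.} If $\kappa\ge1$, then $|T_3|\le2\E|Z|\le C\sqrt d\,\kappa$. Suppose
that $\kappa<1$, and put $r=2+\log(1/\kappa)$. Let $\hat U\sim\hat\nu$ be independent of $V$. For
complex $t$ with $|t|\le1/2$, define
\[
R_t=(1+t)^{-d/2}\exp\Big(\frac{t|V|^2}{2(1+t)}\Big),\qquad
G(t)=\E\big[\big(\phi(U+V)-\phi(\hat U+V)\big)R_t\big].
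\]
The function $G$ is analytic and is real on the real axis. Since $\partial_tR_t=Z/2$ at $t=0$, we
have $T_3=-2G'(0)$. A Gaussian integral gives
\[
\E|R_t|=\Big(\frac{|1+t|}{\operatorname{Re}(1+t)}\Big)^{d/2}\le e^{d|t|^2}.
\]
So $|G|\le3$ on the disc $|t|\le1/(2\sqrt d)$. Let $G_N$ be the Taylor polynomial of $G$ at zero of
degree $N=\lceil2r\rceil$. By Cauchy's estimates,
\begin{equation}\label{eq:taylor}
|G(t)-G_N(t)|\le3\cdot2^{-N}\le3\kappa\qquad\text{for }|t|\le1/(4\sqrt d).
\end{equation}

We next show that $|G|\le C\kappa$ on the real interval $[0,t_0]$, where $t_0=1/(4r\sqrt d)$. For
such $t$, the variable $R_t$ is the likelihood ratio of $\N(0,(1+t)I_d)$ to $\N(0,I_d)$. Hence
$G(t)=\int\phi\,(p_t-\hat p_t)$, where $p_t$ and $\hat p_t$ are the convolutions of $p$ and $\hat p$
with $\N(0,tI_d)$. We have
\[
\E R_t^r=(1+t)^{-(r-1)d/2}\big(1-(r-1)t\big)^{-d/2}\le e^{dr^2t^2}\le e.
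\]
H\"older's inequality, together with $|\phi|\le1$, \eqref{eq:pointwise} and $\kappa^{-1/r}\le e$,
gives
\[
\int\phi^2p_t=\E[\phi(Y)^2R_t]\le(C\kappa)^{1-1/r}(\E R_t^r)^{1/r}\le C\kappa.
\]
The same bound holds for $\hat p_t$. Moreover, by data processing,
\[
\int\frac{(p_t-\hat p_t)^2}{p_t+\hat p_t}\le2\int\big(\sqrt{p_t}-\sqrt{\hat p_t}\big)^2
\le2\,\KL(p_t\|\hat p_t)\le2\kappa.
\]
The Cauchy--Schwarz inequality now gives $|G|\le C\kappa$ on $[0,t_0]$. By \eqref{eq:taylor}, the
same holds for $G_N$.

Markov's polynomial inequality \cite{be} states that a real polynomial of degree $N$, bounded by $M$
on an interval of length $t_0$, has derivative bounded by $2N^2M/t_0$ there. Therefore
\[
|T_3|=2|G_N'(0)|\le CN^2\kappa/t_0\le C\sqrt d\,\kappa\,r^3.
\]
Adding the three bounds and absorbing the finite term $\mathcal R/2$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inflate}]
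Write $\kappa=\KL(p\|\hat p)$. We bound the two terms in \eqref{eq:sure}. The variational formula for
relative entropy and \eqref{eq:mgf}, with $s=t/4$, give $\E\hat z(Y)\le4\kappa/t+td/2$.

The function $F(y)=\log\hat p(y)+|y|^2/2$ is convex, with gradient $\hat a$. Let $H(s)$ be the
differential entropy of $U+sV$. Then $\E\log\hat p(Y+tV)\le-H(1+t)$ and
$-\E\log\hat p(Y)=H(1)+\kappa$. Hence
\[
t\,\E[V\cdot\hat a(Y)]\le\E F(Y+tV)-\E F(Y)\le H(1)-H(1+t)+\kappa+d(t+t^2/2).
\]
The I-MMSE formula \cite{gsv} states that $H'(s)=d/s-\mmse(s)/s^3$. Since $\mmse$ is nondecreasing,
\[
H(1+t)-H(1)\ge d(t-t^2/2)-t\,\mmse(1+t).
\]
Thus $\E[V\cdot\hat a(Y)]\le\mmse(1+t)+\kappa/t+td$, which completes the proof.
\end{proof}

\section{Proofs for the Lagged Filter}\label{app:lag}

Fix $m$. For $n>m$, let $k_n$ be the relative entropy of the true law of $Y_n$ given $Y_{1:n-1}$ with
respect to the law of $Y_n$ predicted by the lagged filter. Condition on $Y_{1:m}$. The true and the
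lagged laws of $Y_{m+1:n}$ are the images of $\pi_{m+1|m}$ and $\mu_m$ under the same Markov kernel.
The chain rule, data processing and (A2) therefore give
\begin{equation}\label{eq:chain}
\sum_{n>m}\E k_n\le K.
\end{equation}
Given $Y_{1:n-1}$, let $\nu$ and $\hat\nu$ be the laws of $h_n(X_n)/\tau$ under the true and the
lagged predictors. By (A1), $\nu$ has a finite second moment almost surely. For this pair we have
$\KL(p\|\hat p)=k_n$ and $\E\mathcal R=d\,b(m,n)/\tau^2$.

\begin{proof}[Proof of Theorem \ref{thm:lag}]
Apply Theorem \ref{thm:static} with $\kappa=k_n+K/L$. Since $\Lambda_d$ is decreasing,
\[
d\,b(m,n)\le C\tau^2\sqrt d\,\big(\E k_n+K/L\big)\Lambda_d(K/L).
\]
Sum over $m<n\le m+L$ and use \eqref{eq:chain}. The last claim follows because
$\sqrt d\,L/K=1/x$ and $L/K\le1/x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Apply Proposition \ref{prop:inflate} to the same pair. The expectation of $\tau^2\mmse(1+t)$ is the
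optimal error when only the current observation has its noise level raised to $(1+t)\tau$. Raising
the noise level of the past observations as well can only increase that error. Sum over
$m<n\le m+L$, use \eqref{eq:chain}, and subtract $\mathsf e(\tau)$. This gives \eqref{eq:generic}.

The estimator $Y_n$ shows that $0\le\mathsf e(\tau)\le\tau^2$. A change of variables gives
\[
\int_{\tau_0}^{2\tau_0}\big(\mathsf e((1+t)\tau)-\mathsf e(\tau)\big)\frac{d\tau}\tau
\le\int_{2\tau_0}^{2(1+t)\tau_0}\mathsf e(\tau)\frac{d\tau}\tau\le16\,t\,\tau_0^2.
\]
Integrate \eqref{eq:generic} against $d\tau/\tau$ and take $t=\sqrt{K/(Ld)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:marg}]
For $n\ge m+2$, both predictors are laws of $\xi+\sigma W$ for some random $\xi\in[-B,B]^d$.

i) Fix $S$, and condition on $Y_{1:n-1}$ and on the coordinates of $Y_n$ outside $S$. Let $\chi$ and
$\hat\chi$ be the conditional laws of $\xi^S$ in the two models. The marginals $\pi_n^S$ and
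$\widehat\pi^S_{m,n}$ are the Bayes updates of $\chi*\N(0,\sigma^2I)$ and $\hat\chi*\N(0,\sigma^2I)$
by the observation $Y_n^S$. That observation has law $\chi*\N(0,(\sigma^2+\tau^2)I)$.

Let $\mathsf T(\chi,\hat\chi)$ be the expected total variation distance between these updates, and
let $\mathsf B(\chi,\hat\chi)$ be the expected square distance between their means. By dominated
convergence and Scheff\'e's lemma, both are continuous on the weakly compact set of pairs of
probability measures on $[-B,B]^{|S|}$. If $\mathsf B=0$, the two densities of $Y_n^S$ have the same
logarithmic gradient and so coincide. Then $\chi=\hat\chi$ and $\mathsf T=0$. By compactness,
$\mathsf B$ is bounded away from zero on $\{\mathsf T\ge\eta\}$. Hence
$\mathsf T\le\eta+C''\mathsf B$ for a constant $C''$ that works for all $|S|\le k$. Take
expectations, sum over $S$, and use $d\le k|\mathcal S|$.

ii) The forecast means of $X_n$ are those of $Y_n$. Let $v$ be a unit vector. By Hoeffding's lemma,
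$v\cdot Y_n$ is sub-Gaussian under the lagged predictor, with variance factor
$B^2d+\sigma^2+\tau^2$. By the variational formula for relative entropy, the two means of
$v\cdot Y_n$ differ by at most $(2(B^2d+\sigma^2+\tau^2)k_n)^{1/2}$. Take the supremum over $v$,
square, and use \eqref{eq:chain}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $D=\lfloor(d-1)/2\rfloor$ and $\xi_n=q_n(X_{n-1})$. The dynamics see $\xi_n$ through
$X_n=\xi_n+W_n$, with noise variance $1$. The observer sees it through $Y_n=\xi_n+W_n+V_n$, with noise
variance $2$. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $L\le e^{cd}$.

\subsection{Coding Bounds}

For $s\in\{1,2\}$, consider the channel that adds $\N(0,sI_D)$ to a word in $\{-1,1\}^D$. Let $Q_s$ be
the output law for a uniform input. Let $\iota_s$ be the log-likelihood ratio of the output law given
the input with respect to $Q_s$, evaluated at the output. By symmetry, whatever the input, $\iota_s$
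is a sum of $D$ independent copies of
\[
\log2-\log(1+e^{-2y/s}),\qquad y\sim\N(1,s).
\]
This variable has all exponential moments. Its mean $I_s$ satisfies $0<I_2<I_1<\log2$. Write $v$ for
its variance when $s=2$.

We use three standard bounds. Each concerns a codebook of $N$ words, one of which is sent uniformly
at random, and holds for every $A\in\R$.
\begin{itemize}
\item[(C1)] For i.i.d.\ uniform words, the expected error probability of the best decoder is at most
$\PP(\iota_s\le A)+Ne^{-A}$ \cite{shannon}.
\item[(C2)] For any codebook and any decoder, the probability of correct decoding is at most
$\PP(\iota_s>A)+e^A/N$ \cite{vhan}.
\item[(C3)] For i.i.d.\ uniform words, the expected total variation distance between the output law
and $Q_s$ is at most $\PP(\iota_s>A)+\frac12(e^A/N)^{1/2}$ \cite{hayashi,cuff}.
\end{itemize}

Fix $\gamma=\frac13\min\{I_2,I_1-I_2\}$. A \emph{key} $\mathsf k$ is a string of
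$\lfloor\gamma D\rfloor$ bits. A \emph{mask} $\mathsf r$ takes $\lceil e^{(I_2+\gamma)D}\rceil$ values.
Choose i.i.d.\ uniform words $\mathsf u(\mathsf k,\mathsf r)$ and $\mathsf u'(\mathsf k)$. Apply (C1) to
$\mathsf u$ with $s=1$ and $A=(I_1-\gamma/2)D$. Apply (C3) to each $\mathsf u(\mathsf k,\cdot)$ with
$s=2$ and $A=(I_2+\gamma/2)D$. Apply (C1) to $\mathsf u'$ with $s=2$ and $A=2\gamma D$. By Chernoff's
bound there is $c_1>0$ such that, for large $D$, some choice of the words has the following
properties for a uniform key and mask.
\begin{itemize}
\item[(S1)] The key can be decoded from $\mathsf u(\mathsf k,\mathsf r)+\N(0,I_D)$ with error
probability at most $e^{-c_1D}$.
\item[(S2)] The law of $\mathsf u(\mathsf k,\mathsf r)+\N(0,2I_D)$ given $\mathsf k$ is within
$e^{-c_1D}$ of $Q_2$ in total variation, on average over $\mathsf k$.
\item[(S3)] The key can be decoded from $\mathsf u'(\mathsf k)+\N(0,2I_D)$ with error probability at
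most $e^{-c_1D}$.
\end{itemize}

\subsection{The Dynamics}

Split the coordinates into a \emph{store} and a \emph{display}, each of size $D$, and one or two
remaining coordinates with zero drift. The last coordinate supplies random numbers. Given $Y_n^d$, the
variable $X_n^d$ is Gaussian with variance $1/2$. For a large enough integer $M$, the fractional part
of $MX_n^d$ is therefore within $e^{-d}$ of uniform in total variation, given any value of $Y_n^d$. The
map $q_{n+1}$ uses this fractional part to draw all the random indices that it needs.

Divide time into periods of length $P=L+J+2$, where $J\le\max\{L,D\}$ is chosen below. Number the
positions in a period $0,\dots,P-1$. The drift is defined as follows.
\begin{itemize}
\item At position $0$ it is zero. In particular, different periods are independent.
\item At position $1$ it draws a key $\mathsf k$ and a mask $\mathsf r$. It writes
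$\mathsf u(\mathsf k,\mathsf r)$ in the store and $\mathsf u'(\mathsf k)$ in the display.
\item At each later position it decodes the key from the store of the previous state, draws a new
mask, and writes the resulting word $\mathsf u$ in the store.
\item The display is zero at positions $2,\dots,L+1$. Its value at the \emph{active} positions
$L+1+j$, $1\le j\le J$, is specified below.
\end{itemize}
Each $q_n$ is a measurable map into $[-1,1]^d$, so the model belongs to $\mathcal M_d$.

Consider the ideal process in which the random indices are exactly uniform and independent of the
noises, and in which the true key replaces the decoded key. By (S1), one period of the model can be
coupled with the ideal process so that all observations, drifts and stores agree, except with
probability $P(e^{-c_1D}+e^{-d})$. This is $o(1)$ if $c$ is small enough. Two facts follow.
\begin{itemize}
\item[(F1)] By (S3), the full observation history determines the key at every active position, except
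with probability $o(1)$.
\item[(F2)] At an active position, each of the windows $Y_{n-L+1:n}$ and $Y_{n-L:n-1}$ lies within
positions $2,\dots,P-1$ of the current period. In the ideal process, given the key, the store
observations in the window are independent of each other and of all the other coordinates. By (S2),
replacing them by independent draws from $Q_2$ changes the joint law of the key, the displays and the
window by at most $Le^{-c_1D}=o(1)$ in total variation.
\end{itemize}

\subsection{Proof of i)}

Let $\mathsf H$ be the binary entropy function. Fix $\alpha\in(0,1/2)$ with
$I_2+\mathsf H(\alpha)<\log2$. Then fix $\lambda$ so large that $\beta:=4v/\lambda^2$ satisfies
$\alpha(1-2\beta)-4\beta>\alpha/2$. Cut $J$ disjoint pieces $\mathsf k_1,\dots,\mathsf k_J$, each of
$\lceil3\lambda\sqrt D\rceil$ bits, from the key. Take $J$ as large as possible, so that $J$ is of order
$\sqrt d$. At the $j$th active position the display is a word
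$\mathsf w(\mathsf k_j,\mathsf m_j)\in\{-1,1\}^D$. Here $\mathsf m_j$ is a fresh uniform message with
$\lceil\exp(I_2D-\lambda\sqrt D)\rceil$ possible values. The total number $N$ of indices of $\mathsf w$
satisfies
\[
\exp(I_2D+\lambda\sqrt D)\le N\le\exp(I_2D+o(D)).
\]

Call an index \emph{crowded} if its word is within Hamming distance $\alpha D$ of the word of another
index. For i.i.d.\ uniform words, the expected fraction of crowded indices is at most
$N2^{-D}e^{\mathsf H(\alpha)D}=o(1)$. Apply (C1) with $s=2$ and $A=I_2D-\lambda\sqrt D/2$, together with
Chebyshev's inequality. The expected probability of decoding the message wrongly, when the piece is
known, is at most $\beta+o(1)$. Fix a codebook for which this probability, averaged over the pieces, and
the crowded fraction have sum at most $\beta+o(1)$.

Let $n$ be the $j$th active position of a period, and let $\zeta$ be the display part of $\xi_n$. By
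(F1), an estimator based on $Y_{1:n}$ recovers $\zeta$ except with probability $\beta+o(1)$. Hence
\begin{equation}\label{eq:good}
\E\big|\zeta-\E[\zeta\,|\,Y_{1:n}]\big|^2\le4D(\beta+o(1)).
\end{equation}

Now let $\hat\zeta$ be any function of $Y_{n-L+1:n}$. Make the replacement in (F2). Everything in the
window except the current display is then independent of $(\mathsf k_j,\mathsf m_j)$ and of the current
display noise, because earlier displays use other pieces of the key. So the window is equivalent to one
use of the channel with the whole codebook. By (C2) with $A=I_2D+\lambda\sqrt D/2$, any decoder finds the
index with probability at most $\beta+o(1)$.

Two words within square distance $\alpha D$ of $\hat\zeta$ are within Hamming distance $\alpha D$ of each
other. So if $|\hat\zeta-\zeta|^2\le\alpha D$ and the index is not crowded, the word nearest to
$\hat\zeta$ identifies the index. It follows that $\PP(|\hat\zeta-\zeta|^2\le\alpha D)\le2\beta+o(1)$, and
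\begin{equation}\label{eq:bad}
\E|\hat\zeta-\zeta|^2\ge\alpha D(1-2\beta-o(1)).
\end{equation}
Subtracting \eqref{eq:good} from \eqref{eq:bad} gives
$\E|\hat\zeta-\E[\zeta\,|\,Y_{1:n}]|^2\ge\alpha D/2$ for large $d$.

Finally, $\pi_n(\id)=\frac12(Y_n+\E[\xi_n\,|\,Y_{1:n}])$. Take $\hat\zeta$ to be the display part of
$2\hat x_n-Y_n$. Then $\E|\hat x_n-\pi_n(\id)|^2\ge\alpha D/8$ at every active position. These positions
form a fraction $J/P\ge c\min\{1,\sqrt d/L\}$ of all times, which proves i).

The same codebook shows that the factor $\sqrt d$ in Theorem \ref{thm:static} is optimal. Let $\hat\nu$ be
the law of $\mathsf w/\sqrt2$ for a uniform index, and let $\nu$ be its law for a given piece. Then
$\KL(p\|\hat p)\le C\sqrt D$ for every piece, while $\mathcal R\ge cD$ for some piece.

\subsection{Proof of ii) and iii)}

For ii), take $J=\lfloor\gamma D\rfloor$. At the $j$th active position, display
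$\zeta=\pm(1,\dots,1)$ according to the $j$th bit of the key. By (F1), the optimal forecast of $\zeta$ has
mean square error $o(D)$. By (F2), that bit is within $o(1)$ in total variation of being uniform and
independent of $Y_{n-L:n-1}$. Any function of this window is therefore at square distance at least $D$
from $\zeta$ with probability $1/2-o(1)$. Since $\pi_{n|n-1}(\id)=\E[\xi_n\,|\,Y_{1:n-1}]$, the square bias
is at least $D/3$ at every active position. These positions form a fraction $J/P\ge c\min\{1,d/L\}$ of all
times.

For iii), take $J=L$ and leave the display zero at the active positions. Let $\mathsf A(\mathsf k)$ be the
set of states whose store decodes to $\mathsf k$. These sets are disjoint. Let $\hat{\mathsf k}$ be the key
decoded from the observation at position $1$. At an active position, (S1) and (F1) give
\[
\E\,\pi_n(\mathsf A(\hat{\mathsf k}))=\PP\big(X_n\in\mathsf A(\hat{\mathsf k})\big)=1-o(1).
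\]
By (F1) and (F2), $\E\,\rho_n(\mathsf A(\hat{\mathsf k}))\le2^{-\lfloor\gamma D\rfloor}+o(1)$. Hence
$\E\|\rho_n-\pi_n\|_{\TV}\ge1-o(1)$ at a fraction $L/(2L+2)\ge1/4$ of all times. \qed

\end{document}
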